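\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\Pamb}{P_{\mathsf{amb}}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Unique Labelling against Deletion Errors for DNA Data Storage: A Square-Root Law and a Critical Address Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DNA storage system returns several noisy reads of each strand, in no particular order. After the reads are clustered, each cluster must be labelled with one of the known addresses. We ask how many reads per strand are needed before only one labelling is consistent with the reads. The addresses are binary words of length $n$, the clusters are assumed correct, and bits are deleted independently with a fixed probability $p\in(0,1)$.

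When all $2^n$ addresses are used, the answer is $\Theta((1-p)^{-n/2}\log(1/\epsilon))$ for failure probability $\epsilon\le1/2$. The known sufficient condition asks for $\Omega((1-p)^{-n})$ reads.

When the addresses may be chosen, there is a critical rate $R^*(p)$. Below it, some address sets need only a constant number of reads. Above it, all address sets need exponentially many. We give a multi-letter formula for $R^*(p)$, which equals $1$ for $p\le1/2$, and we prove that $R^*(\frac12+\xi)=1-\frac{6}{\ln 2}\xi^2+O(\xi^3)$ as $\xi\downarrow0$ and that $R^*(p)\sim(1-p)\log_2\frac1{1-p}$ as $p\to1$.
\end{abstract}

\section{Introduction}
Synthetic DNA holds information densely and for a long time, and it has been studied as an archival medium since the experiments in \cite{Church,Goldman} (see \cite{SH} for a survey). A file is synthesized as many short \emph{strands}, the strands are kept in an unordered pool, and sequencing returns several noisy \emph{reads} of each. Every strand therefore carries an \emph{address}. The receiver groups the reads into clusters and must decide which address belongs to which cluster.

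Matching noisy copies to a known list of words is the bee-identification problem of \cite{TTV}, where joint decoding was shown to outperform separate decoding. In \cite{KVY}, the authors gave a peeling algorithm that finds the consistent matching whenever it is unique, and \cite{CKVY} treats several reads per word. In \cite{SBKY}, the authors clustered the reads by their data and asked when the clusters have only one valid labelling. For erasures, they showed that $O(n)$ reads per strand suffice even if all $2^n$ addresses are used.

In \cite{SGBGKY}, this approach was carried over to deletions. There, the labelling is shown to be unique once the number of reads reaches a value $N_{\mathsf{Th}}$, defined implicitly by an expression over all pairs of addresses. That work does not determine how $N_{\mathsf{Th}}$ grows, whether so many reads are necessary, or what can be gained by choosing the addresses well.

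A unique labelling is certainly correct. Reconstruction with certainty goes back to \cite{Lev}. In \cite{MS}, the authors showed that a single word with a run of linear length needs exponentially many random reads for it. For codes, this requirement is known as zero undetected error \cite{CN}. With one read and $p<1/2$, decoding by subsequence tests achieves rate $1-h(p)$, where $h$ is the binary entropy function \cite{DG}. A receiver that may guess is in a different position. For every $p$, a constant number of reads suffices at any rate below one \cite{BLS}, and quasipolynomially many suffice without coding \cite{BVW}. Our lower bounds concern uniqueness and do not apply to such a receiver.

In this paper, we find how many reads uniqueness requires, for binary addresses, correct clusters and fixed $p$. For the whole address space, we determine this number up to a constant factor. It is the square root of what a receiver needs if it ignores the fact that each address is used once. For chosen addresses, we show that the number jumps from constant to exponential at a single rate. We find the leading behaviour of this rate at both ends of the interval $1/2<p<1$, on which it is less than one. Our address sets come from an existence proof.

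\section{Problem Formulation}
Fix $p\in(0,1)$ and let $q=1-p$. Implied constants may depend on $p$. Words are binary, $\bar c=1-c$, $[k]=\{1,\dots,k\}$ and $x_{(a,b]}=x_{a+1}\cdots x_b$. We write $z\preceq x$ if $z$ is a subsequence of $x$. Entropy $H$ is in bits and divergence $D$ is in nats. The \emph{trace} $\tr(x)$ is obtained by retaining each letter of $x$ independently with probability $q$. Following \cite{SGBGKY}, let
\[
\zeta(x,y)=P(\tr(x)\preceq y),\quad\text{and put }\eta=1-\zeta .
\]

We use greedy matching, as in \cite{DG,PZ}. Let $F_x(a,z)$ be the least $b\ge a$ with $z\preceq x_{(a,b]}$, or $\infty$ if there is none. We say that $z$ moves a \emph{pointer} in $x$ from $a$ to $F_x(a,z)$. The function $F_x$ is nondecreasing in $a$, and in $z$ with respect to $\preceq$, and
\[
F_x(a,zz')=F_x(F_x(a,z),z').
\]
Also $F_x(a,z)\ge a+|z|$, with equality only if $z=x_{(a,a+|z|]}$. We use these facts without comment. They show that $z\not\preceq x$ and $z'\not\preceq x'$ imply $zz'\not\preceq xx'$.

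Let $\cA\subseteq\{0,1\}^n$ be the set of addresses. As in the labelling step of \cite{SGBGKY}, the receiver knows $\cA$, the true partitioning of the reads, and the address part of each read. Thus each $x\in\cA$ yields an anonymous \emph{cluster} of $N$ traces of $x$, and all traces are independent. A \emph{labelling} is a bijection from the clusters to $\cA$. It is \emph{valid} if every trace is a subsequence of the label of its cluster.

Let $\cG''$ be the directed graph on $\cA$ with an edge $x\to y$, for $y\ne x$, if all traces in the cluster of $x$ are subsequences of $y$. Since a permutation splits into cycles, the true labelling is the only valid one exactly when $\cG''$ has no directed cycle \cite{SBKY,SGBGKY}. Let $\Pamb(\cA,N)$ be the probability that it has one.

\begin{problem}\label{p1}
For $\cA=\{0,1\}^n$, find the order of the least $N$ with $\Pamb(\cA,N)\le\epsilon$.
\end{problem}

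\begin{problem}\label{p2}
Given a rate $R$, find how fast $N$ must grow for $\Pamb(\cA,N)$ to vanish when $\cA$ is the best set of at least $2^{Rn}$ addresses.
\end{problem}

Section~\ref{s:whole} solves Problem~\ref{p1}. Section~\ref{s:coded} settles whether the growth in Problem~\ref{p2} is constant or exponential at every rate except a critical one, which Section~\ref{s:eval} estimates. Three auxiliary proofs are in the appendix.

\section{Uniqueness of the Labelling over the Whole Address Space}\label{s:whole}
The threshold $N_{\mathsf{Th}}$ of \cite{SGBGKY} is designed to leave $\cG''$ with no edge at all. For $\cA=\{0,1\}^n$, its definition forces $\zeta(0^n,0^{n-1}1)^N=(1-q^n)^N\le\epsilon$, and so
\[
N_{\mathsf{Th}}\ge p\,q^{-n}\ln(1/\epsilon).
\]
Cycles disappear much earlier than edges. A theorem of Simon \cite{SS} says that a word of length $n$ is determined by its set of subsequences of length at most $\lfloor n/2\rfloor+1$. With a union bound, this shows that $O(nq^{-n/2})$ reads suffice. To remove the factor $n$, we show that only a few pairs of addresses are nearly as hard to separate as the worst pair.

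We use H\'ebrard's factorization \cite{Heb}. An \emph{arch} is a word $c^k\bar c$ with $k\ge1$. Every word $x$ is uniquely a product of $\iota(x)$ arches and a possibly empty run, called its \emph{rest}. The last letters of the arches, followed by a letter missing from the rest, form a word of length $\iota(x)+1$ that is not a subsequence of $x$. The first lemma is a variant of the standard arguments on Simon's congruence.

\begin{lemma}\label{l:sep}
Let $\mathcal W$ be a set of words in which both first letters occur, and let $d\in\{0,1\}$. Some word that ends in $d$ and has length at most $\min_{w\in\mathcal W}\iota(w)+2$ is a subsequence of some, but not all, members of $\mathcal W$.
\end{lemma}
\begin{proof}
Let $cz$, with $c$ a letter, be a shortest word ending in $d$ that is absent from some member. It satisfies the length bound. If the lemma fails, then every word of this length that ends in $d$ and is absent from one member is absent from all.

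Some member contains $d$, so $z$ is nonempty. By minimality, $z$ is present in every member. For a member $cy$ we have $z\not\preceq y$, and hence $\bar cz\not\preceq cy$. So both $0z$ and $1z$ are absent from all members. But a member that begins with $\bar z_1$ contains $\bar z_1z$, a contradiction.
\end{proof}

A word of length about $\mu/2$ survives in a trace with probability at least about $q^{\mu/2}$. The next lemma, proved in the appendix, gains an exponential factor by allowing local substitutes for its letters.

\begin{lemma}\label{l:thin}
There are $c_0>0$ and $\lambda\in(1,q^{-1/2}]$, depending only on $p$, with the following property. Let $|y|\le|x|=\mu$, $z\preceq x$, $z\not\preceq y$ and $|z|\le\iota(x)+2$. With probability at least $c_0q^{\mu/2}\lambda^\mu$, the trace of $x$ has a subsequence $z'\not\preceq y$ with the same last letter as $z$.
\end{lemma}

\begin{definition}
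A pair of words of length $n$ has a \textbf{description of size} $g$ if it can be written as
\[
(u\,e^aw\,f^bv,\ \ u\,e^aw'f^bv),
\]
where $e,f$ are letters, $|w|=|w'|\ge1$ and $g=|u|+|w|+|v|+|a-b|$.
\end{definition}

The sum $a+b$ is determined by the other lengths. Hence at most $2(g+1)^34^{g+1}\le256^g$ pairs have a description of size $g$, whatever $n$ is.

\begin{lemma}\label{l:cycle}
There is $c_1=c_1(p)>0$ such that every cyclic sequence of at least two distinct words of length $n$ has a consecutive pair $(x,y)$ with a description of some size $g$ and with $\eta(x,y)\ge c_1q^{n/2}\lambda^g$.
\end{lemma}
\begin{proof}
Let $ue^a$ be the longest common prefix of all the words, with last run $e^a$. Let $f^bv$ be their longest common suffix, with first run $f^b$. We take $a=0$ for an empty prefix and $b=0$ for an empty suffix. Reversal preserves $\eta$, so we may assume $a\le b$.

Apply Lemma~\ref{l:sep} to the middle parts with $d=\bar f$, and call the resulting word $z$. Going around the cycle, we find consecutive words $x=ue^awf^bv$ and $y=ue^aw'f^bv$ with $z\preceq w$ and $z\not\preceq w'$. Consider three independent events, omitting the first if $a=0$ and the third if $b=0$.
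\begin{enumerate}
\item $\tr(ue)\not\preceq u$, and the next $a-1$ letters are retained.
\item $\tr(w)$ has a subsequence $z'\not\preceq w'$ that ends in $\bar f$.
\item $\tr(fv)\not\preceq v$, for the suffix $fv$ of $x$.
\end{enumerate}
The first event moves the pointer in $y$ to the end of $ue^a$. The word $z'$ then moves it past $w'$, and also past $f^b$ because $z'$ ends in $\bar f$. By the third event, $\tr(x)\not\preceq y$.

Lemma~\ref{l:thin} bounds the probability of the second event. The rest of $u$ contains no $e$, so the lemma also applies to $(ue,u)$, with the last letters of the arches of $u$ followed by $e$. After reversal it applies to $(fv,v)$. With $s=|u|+|w|+|v|$, we get
\[
\eta(x,y)\ge c_1q^{a+s/2}\lambda^s=c_1q^{n/2}q^{-(b-a)/2}\lambda^s .
\]
Since $\lambda\le q^{-1/2}$, this is at least $c_1q^{n/2}\lambda^g$.
\end{proof}

\begin{theorem}\label{t:whole}
For each $p\in(0,1)$ there is $c>0$ such that, for $\cA=\{0,1\}^n$ and all $n,N\ge1$,
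\[
e^{-(2/p)Nq^{n/2}}\le\Pamb(\cA,N)\le512\,e^{-cNq^{n/2}} .
\]
Hence, for $0<\epsilon\le1/2$, the least $N$ with $\Pamb(\cA,N)\le\epsilon$ is $\Theta(q^{-n/2}\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
An edge $x\to y$ is present with probability at most $e^{-N\eta(x,y)}$. Put $c=c_1\ln\lambda$ and note that $\lambda^g\ge g\ln\lambda$. Lemma~\ref{l:cycle} gives
\[
\Pamb(\cA,N)\le\sum_{g\ge1}\bigl(256\,e^{-cNq^{n/2}}\bigr)^g .
\]
If the ratio of this series is at most $1/2$, the upper bound follows. Otherwise it is trivial.

For the lower bound, let $a=\lfloor n/2\rfloor$, $x=0^a1^{n-a}$ and $y=0^{a+1}1^{n-a-1}$. The cycle $x\to y\to x$ has probability $(1-q^{n-a})^N(1-q^{a+1})^N$. Now use $1-t\ge e^{-t/p}$ for $0\le t\le q$.
\end{proof}

\section{Uniqueness of the Labelling for Coded Addresses}\label{s:coded}
We first define the critical rate. Lemmas~\ref{l:exp} and~\ref{l:code} construct address sets below it, and Lemma~\ref{l:conv} rules them out above it. The result is stated in Theorem~\ref{t:rate}.

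\begin{definition}
A \textbf{$\delta$-pair} consists of independent random words $U,V$ of a common fixed length $m$ with
\[
\E[\zeta(U,V)+\zeta(V,U)]\le\delta .
\]
Its rate is $(H(U)+H(V))/2m$. The \textbf{critical rate} $R^*(p)$ is the limit, as $\delta\downarrow0$, of the supremum of the rates of $\delta$-pairs.
\end{definition}

The words $0^m,1^m$ show that $\delta$-pairs exist. Since $\zeta\ge p^m$, their length tends to infinity as $\delta\to0$.

\begin{definition}
A \textbf{source} of block length $b$ is a random two-sided infinite word $X$ whose blocks $X_{(jb,(j+1)b]}$ are i.i.d. Its rate is the entropy of a block divided by $b$. A \textbf{realization} is any concatenation of blocks of positive probability. Let $0<\nu\le1$ and $c>0$, and let $Y$ be an independent copy of $X$. The source is \textbf{$(\nu,c)$-expansive} if for some $c'>c$, all large multiples $k$ of $b$, and all integers $a$,
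\[
P\bigl(F_X(a,\tr(Y_{(0,k]}))\le a+(1+\nu)k\bigr)\le e^{-c'k}.
\]
\end{definition}

\begin{lemma}\label{l:exp}
If $R<R^*(p)$, there is an expansive source of rate greater than $R$.
\end{lemma}
\begin{proof}
Take $\delta$-pairs with rates at least some fixed $R'>R$, and let $o(1)$ refer to $\delta\to0$. Condition $V$ on the set of $v$ with $\E\zeta(U,v)\le\sqrt\delta$, and condition $U$ likewise. Then prepend $\lceil\sqrt m\rceil$ zeros to $U$ and as many ones to $V$, and call the new length $m$. The rate changes by $o(1)$. Let $Z=0^{\lceil4m/q\rceil}$. Uniformly over all values $u$ of $U$ and $v$ of $V$, each of the events
\[
\tr(U)\not\preceq v,\quad\tr(V)\not\preceq u,\quad\tr(V)\not\preceq Z,\quad|\tr(Z)|>3m
\]
now has probability $1-o(1)$.

Form a block from $2s$ independent \emph{items} distributed as $U,V,U,V,\dots$, and replace the first or the third item by $Z$ according to a fair coin. For a large fixed $s\ge3$ and small $\delta$, this source has rate greater than $R$.

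Fix a realization $x$, suppose that the pointer has reached the end of item $e$ with $e$ odd, and feed it the trace of a fresh block. Item $i$ of the block faces item $e+i$ of $x$, which has the opposite parity. So with probability $1-o(1)$ the pointer reaches the end of item $e+2s$. If $Z$ is in place $i\in\{1,3\}$ and item $e+i+1$ of $x$ is not $Z$, then $Z$ passes three items and preserves the parity. The pointer then reaches the end of item $e+2s+2$ with probability $1-o(1)$. Items $e+2$ and $e+4$ are not both $Z$, so the coin produces this case with probability at least $1/2$.

Accordingly, increase $e$ by $2s+2$, by $2s$, or by $0$ on failure. Given the past, the mean increase is at least $2s+1-o(1)$. Fix a small $\delta$. By Azuma's inequality, $j$ blocks increase $e$ by at least $(2s+\frac12)j$, except with probability $e^{-\Omega(j)}$. Thus the source is expansive with $\nu=1/(8s)$.
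\end{proof}

Expansiveness concerns independent words, but we must control every pair of addresses. One address may be correlated with shifts of another, and this can hold the pointer back. We show that such obstacles are few and that the pointer gets past them.

For a $(\nu,c)$-expansive source, call a start $a$ \emph{slow} in $x$ for a word $w$ of length $k$ if
\[
P\bigl(F_x(a,\tr(w))\le a+(1+\nu)k\bigr)>e^{-ck/4}.
\]
A \emph{$k$-segment} of $y$ is a word $y_{(jk,(j+1)k]}$. The next lemma is proved in the appendix.

\begin{lemma}\label{l:refine}
Take a $(\nu,c)$-expansive source of rate $\rho$. Let $\delta>0$ and $K=2\lceil2/c\rceil$. Let $k$ be a large enough multiple of the block length, and let $W\in[2k,e^{ck/8}]$ be a multiple of $k$. There is a $(\nu,c)$-expansive source of block length $W$ and rate at least $\rho-\delta$, whose realizations are realizations of the given source, with the following property. If $x,y$ are realizations and $w$ is a $k$-segment of $y$, then an interval of $W$ integers contains at most $K$ starts that are slow in $x$ for $w$ and pairwise at least $3k$ apart.
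\end{lemma}

\begin{lemma}\label{l:code}
Suppose that an expansive source has rate $\rho>R$. Then there is $\gamma>0$ such that, for all large $n$, some $\cA\subseteq\{0,1\}^n$ with $|\cA|\ge2^{Rn}$ has $\zeta(y,x)\le e^{-\gamma n}$ for all distinct $x,y\in\cA$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ with $\rho-7\delta>R$, and let $\tau=\min\{c/10,\delta/2\}$. Choose a large multiple $m$ of the block length. Then choose a multiple $\ell$ of $m^4$ that is large in terms of $m$. Put
\begin{gather*}
A=\lceil4m/\delta^2\rceil,\quad G=\lceil\delta\ell/m\rceil,\quad B=\lfloor e^{\tau\ell}\rfloor,\\
T=3AB,\quad\Lambda=T\ell .
\end{gather*}
Apply Lemma~\ref{l:refine} with $(k,W)=(m,m^4)$, and then with $(k,W)=(\ell,3\ell B)$. Let $x,y$ be realizations of the resulting source. They have the property in that lemma at both scales.

\emph{Step 1: crossing a segment with moderate probability.}
Let $w=w_1\cdots w_j\in\{0,1\}^\ell$ with $|w_i|=m$, and let $a_0=a$. Put $a_i=a_{i-1}+m$ if $w_i=x_{(a',a'+m]}$ for some $a'\in(a_{i-1}-m^4,a_{i-1}]$. Otherwise put $a_i=a_{i-1}+m+1$. Let $g(a,w)$ be the number of times the second case occurs.

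Given $x$ and $a$, we can specify each $w_i$ by its case and then by $a'$ or by its $m$ letters. Therefore
\begin{equation}\label{e:count}
|\{w:g(a,w)<G\}|\le(2m^4)^{\ell/m}2^{\delta\ell}\le2^{2\delta\ell}.
\end{equation}

Let $w$ be an $\ell$-segment of $y$. For $0\le r<m^4$, consider the events $F_x(a_{i-1}-r,\tr(w_i))\ge a_i-r$, $i\in[j]$, which are independent. Each holds if $w_i$ is fully retained. Each has probability at least $1-e^{-cm/4}$ if its start is not slow. For each $i$, at most $3mK$ values of $r$ give a slow start, so some $r$ has at most $3Kj/m^3$ slow starts. For this $r$, all the events hold with probability at least $q^{3Kj/m^2}(1-e^{-cm/4})^j$. Since $m$ is large,
\begin{equation}\label{e:cheap}
P\bigl(F_x(a,\tr(w))\ge a+\ell+g(a,w)-m^4\bigr)\ge e^{-\ell/m^2}.
\end{equation}

\emph{Step 2: crossing an epoch with high probability.}
An \emph{epoch} is a $\Lambda$-segment $w_1\cdots w_T$ of $y$, now with $|w_i|=\ell$. Given a start $a_0$, define a \emph{guide} by
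\[
a_i=a_{i-1}+\ell-m^4+G\cdot\mathbf 1[w_i\text{ is new}],
\]
where $w_i$ is \emph{new} if $g(a_{i-1}-3\ell r,w_i)\ge G$ for all $r\in[B]$. The epoch \emph{fails} if its trace moves the pointer from $a_0$ to a position below $a_T-3\ell B$.

Let $E_{r,i}$ be the event $F_x(a_{i-1}-3\ell r,\tr(w_i))\ge a_i-3\ell r$. By \eqref{e:cheap}, its probability is at least $e^{-\ell/m^2}$. As $G\le\nu\ell$, it is at least $1-e^{-c\ell/4}$ unless the start is slow. For each $i$, at most $K$ values of $r$ give a slow start. So at least $B/2$ values of $r$ have at most $2KT/B=6KA$ slow starts. For each of them,
\[
P\Bigl(\bigcap_iE_{r,i}\Bigr)\ge e^{-6KA\ell/m^2}(1-e^{-c\ell/4})^T\ge\pi\triangleq\tfrac12e^{-\tau\ell/2}.
\]

The \emph{lag} at time $i$ is $a_i$ minus the position of the pointer. It starts at $0$ and grows by at most $2\ell$ per step. Let $\sigma_r$ be the first time it exceeds $3\ell(r-1)$, or $\infty$. At time $\sigma_r$ it is at most $3\ell r$, and it stays so if $E_{r,i}$ holds for all $i>\sigma_r$. These events involve only later traces. For the values of $r$ above, it follows that
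\[
P(\sigma_{r+1}<\infty)\le(1-\pi)P(\sigma_r<\infty).
\]
Failure implies $\sigma_{B+1}<\infty$. Hence, for every $a_0$, the epoch fails with probability at most $\beta=(1-\pi)^{B/2}$, and $\beta\to0$ as $\ell\to\infty$.

\emph{Step 3: choosing the addresses.}
Let $S=\lfloor n/\Lambda\rfloor$. The \emph{candidates} are the realizations that agree with a fixed one outside $(0,S\Lambda]$. There are at least $2^{(\rho-2\delta)S\Lambda}$ of them. Call $y$ \emph{close} to $x$ if, for some nondecreasing sequence of starts in $[0,n]$ for its $S$ epochs, fewer than $\delta ST$ of its $\ell$-segments are new.

Given $x$, specify such a $y$ by the starts and then one segment at a time. A segment that is not new is specified by some $r\in[B]$ and a word counted in \eqref{e:count}. So the number of candidates close to $x$ is at most
\[
\binom{n+S}{S}\bigl(2B\,2^{2\delta\ell}\bigr)^{ST}2^{\delta ST\ell}\le2^{5\delta n}.
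\]
By Tur\'an's theorem, for large $n$ there are at least $2^{Rn}$ candidates none of which is close to another. Let $\cA$ consist of their restrictions to $(0,n]$.

Take two of them, $x\ne y$. Start the pointer at $0$, and start the guide of each epoch at the current pointer. Suppose that $\tr(y_{(0,n]})\preceq x_{(0,n]}$ and that $f$ epochs fail. At least $\delta ST$ segments are new, and a failed epoch ends with lag at most $2\Lambda$. Hence
\[
(S+1)\Lambda>S\Lambda+G\delta ST-STm^4-3\ell BS-2\Lambda f .
\]
Here $G\delta T\ge4\Lambda/A$, $Tm^4\le\Lambda/A$ and $3\ell B=\Lambda/A$. Thus $f\ge S/(2A)$ for large $n$. Given the past, each epoch fails with probability at most $\beta$. So this event has probability at most $2^S\beta^{S/(2A)}\le e^{-S}$, and we may take $\gamma=1/(2\Lambda)$.
\end{proof}

For the converse, we must turn events of probability $e^{-o(n)}$ into events of probability near one. We do this by passing to a scale at which an alignment is almost free to describe. A \emph{path} is a sequence $t(0),\dots,t(rn)$ from $0$ to $(n,\dots,n)\in\mathbb Z^r$ in which each step increases one coordinate by $1$. The next lemma is proved in the appendix by an energy-increment argument, as in the regularity lemma for words \cite{APP}.

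\begin{lemma}\label{l:cover}
For all integers $r,m_0\ge1$ and all $\sigma,\kappa>0$, there is a finite set $\cM$ of integers at least $m_0$, all dividing $\max\cM$, with the following property. Let $n$ be large, and let $n'$ be the largest multiple of $\max\cM$ not exceeding $rn$. The paths can be split into classes, each with a scale $m\in\cM$, so that at most $e^{\kappa n'/m}$ classes have scale $m$, and two paths in one such class satisfy $\|t(im)-t'(im)\|_\infty\le\sigma m$ for $0\le i\le n'/m$.
\end{lemma}

\begin{lemma}\label{l:conv}
If $R>R^*(p)$, there is $c>0$ such that, for all large $n$, every $\cA\subseteq\{0,1\}^n$ with $|\cA|\ge2^{Rn}$ contains distinct $x,y$ with $\eta(x,y)\le e^{-cn}$ and $\eta(y,x)\le e^{-cn}$.
\end{lemma}
\begin{proof}
Suppose not. Fix a small $\delta>0$, and put
\[
r=\lceil20/\delta^2\rceil,\quad\sigma=\delta/r,\quad\kappa=\delta^3/(20r^2).
\]
Take $m_0$ large, and take $\cM$ from Lemma~\ref{l:cover}. Then take $c$ small, and a counterexample $\cA$ for this $c$ with $n$ large. We construct a $3\delta$-pair of rate at least $R-O(\delta)$, which contradicts $R>R^*(p)$.

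\emph{Step 1: a chain of addresses.}
Draw $X^1,\dots,X^r$ independently and uniformly from $\cA$. With probability at least $1/2$ they are distinct. Then any two have $\eta>e^{-cn}$ in some direction, and every tournament has a Hamiltonian path. By symmetry, the event $E$ that $\tr(X^j)\not\preceq X^{j+1}$ for all $j<r$ has probability at least $e^{-crn}/(2\,r!)$.

On $E$, let $\phi_j(t)=\min\{n,F_{X^{j+1}}(0,\tr(X^j_{(0,t]}))\}$ and $\phi_j(-1)=0$. Note that $\phi_j(n)=n$. Form a forest on the $rn$ letters, in which the children of letter $t$ of $X^j$ are the letters of $X^{j+1}$ in $(\phi_j(t-1),\phi_j(t)]$. Traverse it in preorder, and let $t_j$ count the visited letters of $X^j$. This gives a path along which
\begin{equation}\label{e:path}
\phi_j(t_j-1)\le t_{j+1}\le\phi_j(t_j).
\end{equation}
Since $c$ is small, there is a class, of some scale $m$, such that $E$ holds and the path lies in this class with probability at least $e^{-2\kappa I}$, where $I=n'/m$. Let $P$ be the law of the words and their deletion patterns, and let $Q$ be $P$ conditioned on this event. Then $D(Q\|P)\le2\kappa I$.

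\emph{Step 2: localizing.}
Let $\Delta=\lfloor\sigma m\rfloor$. For $0\le i\le I$, cut the words at the coordinatewise maximum of $t(im)$ over the class. These cuts are deterministic, and each exceeds the true $t_j(im)$ by at most $\Delta$. Let $u_i^j$ be the $i$-th piece of $X^j$, so that $\sum_j|u_i^j|\le(1+\delta)m$. By \eqref{e:path}, under $Q$ we have for all $i$ and all $j<r$
\begin{equation}\label{e:local}
F_{u_i^{j+1}}\bigl(0,(01)^{\Delta+1}\tr(u_i^j)\bigr)\ge|u_i^{j+1}|-\Delta .
\end{equation}
Indeed, between times $(i-1)m$ and $im$, the path in $X^{j+1}$ is driven by letters of $u_i^j$ and by at most $\Delta+1$ earlier letters of $X^j$. The latter form a subsequence of $(01)^{\Delta+1}$.

Reveal $u_i=(u_i^1,\dots,u_i^r)$ and its deletion patterns for $i=1,\dots,I$ in turn. Let $P_i$ and $Q_i$ be the laws of the $i$-th revelation given the past. By the chain rule, $\sum_i\E_QD(Q_i\|P_i)\le2\kappa I$. All but $O(1)$ letters are eventually revealed, so always
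\[
-\sum_i\log_2P_i(u_i)\ge rRn-O(1).
\]
Cross-entropy is entropy plus divergence. So for a uniform $i$ and a past drawn from $Q$,
\[
\E H_{Q_i}(u_i)\ge Rm-1,\quad\E D(Q_i\|P_i)\le2\kappa,\quad\E|u_i^1|\le\tfrac{2m}{r}.
\]
As $H_{Q_i}(u_i)\le2m$, it is at least $(R-\delta)m$ with probability at least $\delta/3$. Each of the events $D(Q_i\|P_i)>(\delta/r)^2$ and $|u_i^1|>\delta m$ has probability at most $\delta/10$. Fix $i$ and a past with large entropy and neither of these events, and drop the index $i$ from the words.

By Pinsker's inequality, $P_i$ and $Q_i$ are within $\delta/r$ in total variation. Under $P_i$, the words $u^1,\dots,u^r$ are therefore independent with total entropy at least $(R-3\delta)m-1$, their deletion patterns are fresh, and \eqref{e:local} fails for each $j$ with probability at most $\delta/r$.

\emph{Step 3: building the pair.}
We join the pieces by long runs, a common device in deletion codes \cite{SZ}. Let $k_1=\lceil2(\Delta+1)/q^2\rceil$, $k_2=\lceil2k_1/q\rceil$, $e_j=j\bmod2$, and
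\[
C_j=e_j^{k_2}\,(01)^{k_1}\,u^j\,e_j^{k_2}.
\]
Let $C_1',\dots,C_r'$ be independent copies. Then $\tr(C_j)\not\preceq C'_{j+1}$, except with probability $\delta/r+o(1)$ as $m_0\to\infty$. To see this, note that each outer run of $C_j$ retains more than $k_1\ge\Delta$ letters, and the trace of $(01)^{k_1}$ contains $(01)^{\Delta+1}$, with probability $1-o(1)$. The first run moves the pointer past $\bar e_j^{k_2}(01)^{k_1}$. By \eqref{e:local}, the middle part leaves at most $\Delta$ letters of the copy of $u^{j+1}$. The last run passes these letters and $\bar e_j^{k_2}$.

With $k_3=\lceil2|C_1|/q\rceil$, put
\[
U=0^{k_3}C_1\cdots C_r,\qquad V=1^{k_3}C_1'\cdots C_r'.
\]
With probability $1-o(1)$ we have $\tr(0^{k_3})\not\preceq1^{k_3}C_1'$. Hence $\E\zeta(U,V)\le\delta+o(1)$, and the same holds for $\E\zeta(V,U)$. The common length is at most $(1+O(\delta))m$, so $U,V$ is the required pair.
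\end{proof}

\begin{theorem}\label{t:rate}
Let $p\in(0,1)$ and $R\in(0,1]$.
\begin{enumerate}
\item If $R<R^*(p)$, there is a constant $N$ such that, for all large $n$, some $\cA\subseteq\{0,1\}^n$ with $|\cA|\ge2^{Rn}$ has $\Pamb(\cA,N)\le2^{-n}$.
\item If $R>R^*(p)$, there is $c>0$ such that, for all large $n$, every $\cA\subseteq\{0,1\}^n$ with $|\cA|\ge2^{Rn}$ has $\Pamb(\cA,N)\ge1-2Ne^{-cn}$ for all $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, take $\cA$ from Lemmas~\ref{l:exp} and~\ref{l:code}, and let $N=\lceil3/\gamma\rceil$. Then $\cG''$ has an edge with probability at most $4^ne^{-3n}\le2^{-n}$. For the second part, the addresses from Lemma~\ref{l:conv} form a cycle unless one of their $2N$ traces excludes the other address.
\end{proof}

By Theorem~\ref{t:whole}, exponentially many reads also suffice for every address set.

\section{Evaluating the Critical Rate}\label{s:eval}
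We begin with two bounds that agree to first order as $p\to1$.

\begin{lemma}\label{l:bounds}
For $p>1/2$, we have $h(\frac q{1+q})\le R^*(p)\le h(q)$.
\end{lemma}
\begin{proof}
Let $\beta<q/(1+q)$. Take $U$ uniform among the words with $\lfloor\beta m\rfloor$ ones, and $V$ uniform among those with $\lfloor\beta m\rfloor$ zeros. Since $q(1-\beta)>\beta$, with probability $1-o(1)$ the trace of $U$ has more zeros than $V$, and the trace of $V$ has more ones than $U$. The rate tends to $h(\beta)$.

Conversely, take $\delta$-pairs with $\delta\to0$. Some value $z$ of $\tr(V)$ has $|z|\le(q+o(1))m$ and $P(z\preceq U)=o(1)$. A word that does not contain $z$ is determined by the positions at which greedy matching succeeds. So there are at most $\sum_{i<|z|}\binom mi$ such words of length $m$. Hence $H(U)\le(h(q)+o(1))m$, and likewise for $V$.
\end{proof}

Neither bound gives the rate loss near $p=1/2$. There we find the best way to bias a nearly uniform address.

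\begin{lemma}\label{l:half}
We have $R^*(p)=1$ for $p\le1/2$, and $R^*(\frac12+\xi)=1-\frac6{\ln2}\xi^2+O(\xi^3)$ as $\xi\downarrow0$.
\end{lemma}
\begin{proof}
In this proof the letters are $\pm1$ and implied constants are absolute. Let $X,Y$ be independent words of length $m$. Let $md_X$ and $md_Y$ be their divergences from the uniform law. Pad $\tr(Y)$ with uniform letters to a word $z$ of length $m$, and match $z$ greedily in $X$. Let $\psi_i$ be the letter of $z$ awaited when $X_i$ is read, and let $j(s)$ be the step at which $z_s$ is first awaited. The number $J$ of matched letters satisfies $2J-m=\sum_iX_i\psi_i$, and $\tr(Y)\not\preceq X$ exactly when $J<|\tr(Y)|$.

Define $b_1=0$ and $b_{i+1}=(b_i-X_i)/2$, so that $|b_i|\le1$. Squaring and summing gives
\begin{equation}\label{e:energy}
3\sum_{i\le m}b_i^2=m-2\sum_{i\le m}X_ib_i-4b_{m+1}^2 .
\end{equation}
The sequence $\psi_i$ obeys the same recursion as $b_i$, with $z_s$ added at step $j(s)$. Thus
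\[
\psi_i-b_i=\sum_{s:\,j(s)\le i}2^{j(s)-i}z_s .
\]
Put $\alpha_i=\E[X_i\mid X_{<i}]$, $\gamma_s=\E[z_s\mid z_{<s}]$ and $\alpha'_j=\sum_{i=j}^m2^{j-i}\alpha_i$. Then $\|\alpha'\|_2\le2\|\alpha\|_2$. Summing over those $s$ with $j(s)\le m$, we have
\begin{equation}\label{e:dec}
2J-m=\sum_i\alpha_ib_i+\sum_s\gamma_s\alpha'_{j(s)}+M_1+M_2,
\end{equation}
where $M_1=\sum_i(X_i-\alpha_i)\psi_i$ and $M_2=\sum_s(z_s-\gamma_s)\alpha'_{j(s)}$. Given $z$, the terms of $M_1$ are bounded martingale differences. Given $X$, so are those of $M_2$, since $j(s)$ is determined by $X$ and $z_{<s}$.

\emph{Upper bound.}
Let $p=\frac12+\xi$, and let $X,Y$ be a $\delta$-pair with $d_X\le d_Y$. Its rate is $1-d/\ln2$, where $d=(d_X+d_Y)/2$. Pinsker's inequality, the chain rule and data processing give $\E\|\alpha\|_2^2\le2md_X$ and $\E\|\gamma\|_2^2\le2md_Y$. By Cauchy--Schwarz, the mean of the second sum in \eqref{e:dec} is at most $4md$ in absolute value. Since $\E X_ib_i=\E\alpha_ib_i$, equation \eqref{e:energy} gives $\E\sum_ib_i^2\le m(1+2\sqrt{2d})/3$. Therefore
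\[
\Bigl|\E\sum_i\alpha_ib_i\Bigr|\le m\bigl(\sqrt{2d/3}+O(d)\bigr).
\]
On the other hand, $\E J\le(q+\delta)m$. So $2\xi-2\delta\le\sqrt{2d/3}+O(d)$. Letting $\delta\to0$ gives $d\ge6\xi^2-O(\xi^3)$.

\emph{Lower bound.}
Let $\theta>0$ be small. Generate $X$ letter by letter with $\alpha_i=-\theta b_i$, and let $Y$ be an independent copy. By \eqref{e:energy}, $\E\sum_ib_i^2\le m(1+2\theta)/3$. A letter of mean $\alpha$ has divergence $\alpha^2/2+O(\alpha^4)$ from uniform, so $d_X\le\theta^2/6+O(\theta^3)$.

We have $|\alpha_j'|\le2\theta$, and conditioning on the deletion pattern shows that $|\gamma_s|\le\theta$. As $m\to\infty$, the sums $M_1$, $M_2$ and $\sum_i(X_i-\alpha_i)b_i$ are $o(m)$ in probability. Since $\alpha_ib_i\le0$, equation \eqref{e:energy} gives $\sum_ib_i^2\ge m/3-o(m)$. By \eqref{e:dec},
\[
J/m\le\tfrac12-\theta/6+\theta^2+o(1)
\]
in probability. So if $q>\frac12-\theta/6+\theta^2$, then for every $\delta$ the words $X,Y$ form a $\delta$-pair once $m$ is large. For $p\le1/2$, let $\theta\to0$. For $p=\frac12+\xi$ with $\xi$ small, take $\theta=6\xi+300\xi^2$.
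\end{proof}

Lemmas~\ref{l:bounds} and~\ref{l:half} give the following description of the rate at which the number of reads jumps.

\begin{theorem}\label{t:value}
The critical rate in Theorem~\ref{t:rate} equals $1$ for $0<p\le1/2$, and lies between $h(\frac{q}{1+q})$ and $h(q)$ for $1/2<p<1$. Moreover,
\begin{align*}
R^*(\tfrac12+\xi)&=1-\tfrac{6}{\ln2}\,\xi^2+O(\xi^3)&&\text{as }\xi\downarrow0,\\
R^*(p)&=(1+o(1))\,q\log_2(1/q)&&\text{as }p\to1 .
\end{align*}
\end{theorem}

We have not determined the exact value of $R^*(p)$ for any single $p\in(1/2,1)$, nor the number of reads needed at that rate.

\appendix
\begin{proof}[Proof of Lemma~\ref{l:thin}]
Let $k=|z|$ and $t=\mu+4-2k\ge0$. The \emph{excess} of an arch is its length minus $2$. The total excess in $x$ is at most $\mu-2\iota(x)\le t$.

Let $i_s$ be the smaller of two positions: that of $z_s$ in the rightmost embedding of $z$ in $x$, and the first occurrence of $z_s$ in arch $s$, if this arch exists. Then $i_1<\dots<i_k$ is an embedding of $z$. For $s\ge3$, the word $z_s\cdots z_k$ embeds in arches $s-2,\dots,k-2$. So for $3\le s\le k-2$, the position $i_s$ lies in one of the arches $s-2,s-1,s$.

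Assume for now that $k>27$. Let $\phi_s=\min\{F_y(0,z_1\cdots z_s),|y|+1\}$. For $4\le s\le k-3$, put
\[
g_s=i_{s+1}-i_{s-1}-2,\qquad d_s=g_s-(\phi_s-\phi_{s-1}).
\]
Let $e_s$ be the total excess of arches $s-3,\dots,s+1$. Then $d_s\le g_s\le7+e_s$ and $\sum_se_s\le5t$. Also
\[
\sum_sg_s=(i_{k-2}-i_3)+(i_{k-3}-i_4)-2(k-6)\ge2k-24,
\]
so $\sum_sd_s\ge-t-21$. If $a$ of the integers $d_s$ are nonnegative, then $\sum_sd_s\le7a+5t-(k-6-a)$. Hence $8a\ge k-6t-27$. Discard the at most $5t$ indices with $e_s>0$, and keep the larger parity class. This leaves a set $S$ of indices, no two adjacent, with $\phi_s-\phi_{s-1}\le g_s\le7$ and
\[
16|S|\ge k-46t-27 .
\]
For $k\le27$, the empty set has these properties.

Require that $i_s$ be retained for all $s\notin S$. For each $s\in S$, require that $i_s$ be retained or that the $g_s$ other positions between $i_{s-1}$ and $i_{s+1}$ all be retained. In the second case we replace $z_s$ by these $g_s$ letters, which move the pointer in $y$ from $\phi_{s-1}$ at least to $\phi_s$. The resulting word $z'$ is not a subsequence of $y$, and it ends in $z_k$.

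The requirements concern disjoint sets of positions, so they hold with probability at least $q^k(1+pq^6)^{|S|}$. Here $k=\mu/2+2-t/2$ and $\mu\le32|S|+93t+50$. Choose $\lambda>1$ with $\lambda^{32}\le1+pq^6$ and $\lambda^{93}\le q^{-1/2}$. The probability is then at least $q^{\mu/2+2}\lambda^{\mu-50}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:refine}]
Let $X$ be the source and $b$ its block length. Call $w\in\{0,1\}^k$ \emph{typical} if every start is slow in $X$ for $w$ with probability at most $e^{-ck/2}$. Only the residue of the start modulo $b$ matters. Two applications of Markov's inequality show that a $k$-segment of the source is not typical with probability at most $be^{-ck/4}$.

Whether $a$ is slow depends only on $X_{(a,a+2k]}$, so these events are independent for starts at least $3k$ apart. Call a word of length $W$ \emph{good} if all its $k$-segments are typical, and no typical word has $K/2$ slow starts in $[0,W-2k]$ that are pairwise at least $3k$ apart. The word $X_{(0,W]}$ is not good with probability at most
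\[
We^{-ck/4}+2^k(We^{-ck/2})^{K/2}\le e^{-ck/8}+2^ke^{-3k/4},
\]
which tends to $0$.

Give the blocks of the new source the law of $X_{(0,W]}$ conditioned on being good. This changes the rate by $o(1)$. An interval of $W$ integers meets at most two ranges $[jW,(j+1)W)$. Each contains at most $K/2$ separated slow starts, counting at most one among its last $2k$ integers.

Finally, the event that defines expansiveness at length $k'$ involves at most $3k'/W+2$ new blocks. Conditioning multiplies its probability by at most $2^{3k'/W+2}$. For large $W$, the new source is therefore still $(\nu,c)$-expansive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Let $K$ be a large integer, $J=\lceil16K^4/\sigma^2\rceil$ and $\cM=\{m_0K^s:0\le s\le J\}$. For each $m\in\cM$, split $[0,n']$ into intervals of length $m$. The \emph{velocity} of a path on an interval is its increment divided by $m$.

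The mean squared Euclidean norm of the velocities lies in $[0,1]$. From scale $m$ to scale $Km$, it decreases by the mean squared distance between the velocity of an interval and that of its parent. So for each path, this mean squared distance is at most $1/J$ at some scale $m$. Let $I=n'/m$. Call a parent \emph{straight} if the velocities of all its children are within $\sigma/(4K)$ of its own. By Markov's inequality, at most a fraction $16K^3/(\sigma^2J)\le1/K$ of the parents are not straight.

Record $m$ and the set of straight parents. Also record $\lfloor2t(im)/(\sigma m)\rfloor$, coordinatewise, whenever $im>0$ is an endpoint of a parent or lies in a parent that is not straight. At most $2I/K$ points are recorded, and each has at most $(2K/\sigma+2)^r$ values given the previous one. The number of records of scale $m$ is therefore at most
\[
2^{I/K}(2K/\sigma+2)^{2rI/K}\le e^{\kappa I}
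\]
for large $K$. Two paths with the same record differ by at most $\sigma m/2$ in each coordinate at the recorded points. At the points $im$ inside a straight parent, each is within $\sigma m/4$ of its chord. So the records define the required classes.
\end{proof}

\end{document}
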